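\documentclass{article}

\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\bayes}{\underline{\ell}}
\DeclareMathOperator{\regret}{Regret}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Generalised Mixability on Convex Bodies:\\
Constant Regret at One Bit per Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalised mixability replaces the Shannon entropy in the aggregating
algorithm by an arbitrary entropy. On the simplex this is known to give no
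improvement. We develop the theory for randomised experts indexed by any
convex body in $\R^n$. Here exponential weights can have unbounded regret
under every prior, yet one entropy attains the exact minimax regret for all
mixable losses, and this regret is always finite. For a symmetric body and an
$\eta$-mixable loss it is at most $(n\log 2)/\eta$, with equality for the cube.
A continuum of experts is thus no harder than $2^n$ ordinary ones. Without
symmetry, the same sharp bound holds when experts randomise between two
predictions, and twice that bound holds in general.
\end{abstract}

\section{Introduction}

A player who must compete with $N$ experts under an $\eta$-mixable loss can
keep its regret below $(\log N)/\eta$ for ever \citep{Vovk1998}. For an
$n$-dimensional continuum of experts the usual bound is of order $n\log T$
after $T$ rounds. The horizon enters because a Bayesian update pays for the
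prior mass of an ever smaller neighbourhood of the best expert.

\citet{RFW2014} showed that the constant regret argument works with entropies
other than Shannon's, and asked whether a different entropy could give a
better bound. For entropies on the simplex the answer is no \citep{MW2018}. We
show that on other convex sets the choice decides whether regret is constant
at all. We also find what constant regret costs in each dimension. The table
compares the guarantees for a symmetric body of experts in $\R^n$ and a
bounded mixable loss.
\begin{center}
\begin{tabular}{lcc}
\toprule
Experts & Aggregating algorithm & This paper\\
\midrule
Cube & $(n\log2)/\eta$ & $(n\log 2)/\eta$\\
Polytope with $N$ vertices & $(\log N)/\eta$ & $\le(n\log 2)/\eta$\\
Euclidean ball & $O(n\log T)$ & $(\log 2)/\eta$\\
Any symmetric body & $O(n\log T)$ & $\le(n\log 2)/\eta$\\
\bottomrule
\end{tabular}
\end{center}
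Behind these bounds is a fact about convex bodies. Each one carries a convex
function with values in $[0,n\log2]$ that is at least as curved as the binary
entropy of \emph{every} affine map from the body to $[0,1]$. On the cube such
a function is obtained by adding up the $n$ coordinate entropies. A general
body has a continuum of directions to serve, and the same budget suffices.

\subsection{Prediction With a Convex Body of Experts}

Let $X$ be a finite set of observations. A loss $\ell$ assigns a vector
$\ell(p)\in[0,\infty)^X$ to each prediction $p$. We assume that its
superprediction set $\{y\in\R^X:y\ge\ell(p)\text{ for some }p\}$ is closed.
Write $\Delta_m$ for the distributions on $m$ points and $H$ for Shannon
entropy, in nats. The loss is \emph{$\eta$-mixable} if, for all predictions
$p_1,\dots,p_m$ and all $\mu\in\Delta_m$, some $p$ satisfies
\begin{equation}\label{eq:mix}
\ell_x(p)\le-\frac1\eta\log\sum_i\mu_i\exp(-\eta\ell_x(p_i))
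\qquad\text{for all }x\in X.
\end{equation}
Throughout, $\ell$ is mixable and $\eta\in(0,\infty)$ is the largest constant
for which this holds. For log loss $\eta=1$, and for the binary square loss
$(p-x)^2$ we have $\eta=2$.

The experts are the points of a known convex body $\Theta\subset\R^n$, that
is, a compact convex set with non-empty interior. A \emph{gate} is an affine
map $\gamma:\Theta\to\Delta_m$, for any $m$. In round $t$ the environment
announces a menu of predictions $p^t_1,\dots,p^t_m$ and a gate $\gamma^t$.
Expert $\theta$ plays $p_i^t$ with probability $\gamma^t_i(\theta)$. The player
then chooses any prediction $p^t$, and the environment reveals $x^t$. The
player suffers $\ell_{x^t}(p^t)$ and each expert suffers its expected loss
\[
\alpha^t(\theta):=\sum_i\gamma_i^t(\theta)\,\ell_{x^t}(p_i^t).
\]
Menus, gates and observations may all be chosen adaptively. The minimax regret
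is
\[
\regret(\Theta):=\inf_{\text{strategies}}\ \sup_{T,\ \text{plays},\ \theta}\
\sum_{t=1}^T\bigl(\ell_{x^t}(p^t)-\alpha^t(\theta)\bigr).
\]
We write $\regret_2(\Theta)$ when only menus with $m=2$ are allowed.

If $\Theta$ is a simplex and the gate is the identity, this is the classical
game, and $\alpha^t(\theta)$ is the expected loss under a mixture that appears
in the analysis of \citet{RFW2014}. For another example, let $\Theta$ be the
unit ball of a norm and let a context $z^t$ arrive from the dual ball. Expert
$\theta$ follows one of two forecasters with probability
$(1+\inner{\theta,z^t})/2$, and otherwise follows the other. It matters that
experts randomise. Against deterministic linear predictors, square loss regret
must grow like $\log T$ \citep{Vovk2001}.

\subsection{Contributions}

An \emph{entropy} on $\Theta$ is a bounded, lower semi-continuous, convex
function $\Phi$. Its oscillation is $\osc\Phi:=\sup\Phi-\inf\Phi$.

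\begin{definition}
An entropy $\Phi$ is \emph{admissible} if $\Phi+H\circ\gamma$ is convex for
every gate $\gamma$, and \emph{$2$-admissible} if this holds for gates with
$m=2$. The infimum of $\osc\Phi$ over admissible entropies is
$\kappa(\Theta)$, and over $2$-admissible entropies it is $\kappa_2(\Theta)$.
\end{definition}

Our main result bounds these quantities sharply.

\begin{theorem}\label{thm:main}
Let $\Theta\subset\R^n$ be a convex body.
\begin{enumerate}
\item[(a)] $\kappa_2(\Theta)\le n\log2$.
\item[(b)] If $\Theta$ is centrally symmetric then $\kappa(\Theta)\le n\log 2$.
\item[(c)] In all cases $\kappa(\Theta)\le1.36\,n<n\log4$.
\end{enumerate}
The cube gives equality in (a) and (b), for every $n$.
\end{theorem}

The second theorem identifies them with the value of the game.

\begin{theorem}\label{thm:value}
For every convex body and every mixable loss,
\[
\regret(\Theta)=\kappa(\Theta)/\eta,\qquad
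\regret_2(\Theta)=\kappa_2(\Theta)/\eta .
\]
Each value is attained by a generalised aggregating algorithm whose entropy
does not depend on the loss.
\end{theorem}

So the largest minimax regret among all $n$-dimensional norm balls is exactly
$(n\log2)/\eta$. In contrast, for square loss and any body that is not a
polytope, the ordinary aggregating algorithm has unbounded regret whatever
prior and fixed learning rate it uses (Proposition~\ref{prop:bayes}). We do not
know whether the constant in Theorem~\ref{thm:main}(c) can be lowered to
$\log2$.

\subsection{Related Work}

Mixability and the aggregating algorithm are due to \citet{Vovk1998,Vovk2001},
and \citet{ERW2012} expressed $\eta$ through the curvature of the Bayes risk.
Generalised mixability was introduced by \citet{RFW2014} and developed by
\citet{RFWM2015}. The closest result to Theorem~\ref{thm:value} is that of
\citet{MW2018}. Under smoothness assumptions, they show that a loss is
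$\Phi$-mixable on the simplex exactly when $\eta\Phi+H$ is convex.
Admissibility imposes their condition through every gate at once. Our converse
extracts an entropy from the value of the game, in the spirit of
\citet{SST2011}, and uses a Bayesian lower bound like that of \citet{VZ2009}.

Regret of order $n\log T$ for a continuum of experts is classical
\citep{Vovk2001,HAK2007}. \citet{HKLM2016} study low-dimensional experts under
linear losses, where regret grows like $\sqrt T$. Recent work removes the
horizon from small-loss bounds, for linear losses on $\ell_p$ balls
\citep{Mayo2026} and for convex losses on general domains \citep{Sakaue2026}.
\citet{DMM2026} bound the total loss in realisable regression by an entropy
integral, which is of order $n$ in dimension $n$. These bounds hold up to
constant factors, and stay bounded only if the comparator's loss does. Ours
hold for all sequences and have the exact constant.

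The potentials in \S\ref{sec:potentials} are values of optimal design problems
\citep{Kiefer1974}, posed in the position given by \citet{John1948}. In the
log-determinant case they are relatives of the barrier of \citet{LS2019}, which
also maximises over weights on the constraints. The proof of
Theorem~\ref{thm:main}(c) uses an infinitesimal form of the integral
representations of divergences in \citet{SV2016}. Theorem~\ref{thm:main} is an
entropic analogue of the bound $2^n$ on antipodal sets \citep{DG1962}, although
its proof does not use their volume argument. Entropies on general convex
state spaces are also studied in physics \citep{Barnum2010}.

\section{Entropies on Convex Bodies}

We first show how to lift certain convex functions of one variable to any
$n$-dimensional body while multiplying their oscillation by no more than $n$.
Binary entropy does not meet the conditions of this construction. We therefore
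write it as an exact positive combination of functions that do.

\subsection{Preliminaries}

Let $\cE$ be the compact set of affine functions $e$ with $e(\Theta)=[-1,1]$,
and let $z_e$ be the gradient of $e$. For a direction $h$ put
$h_e:=\inner{z_e,h}$. The gradients form a symmetric spanning set. By the
theorem of \citet{John1948}, applied to the smallest ellipsoid containing this
set, we may choose coordinates in which
\begin{equation}\label{eq:john}
|z_e|\le1\ \text{ for all }e\in\cE,\qquad
\int z_ez_e^\top\,dw_0(e)=I,\qquad w_0(\cE)=n
\end{equation}
for some measure $w_0$. We use these coordinates in the construction.

Let $F(\theta)$ and $N(\theta,h)$ be continuous for $\theta$ in the interior of
$\Theta$. We write $F''\ge N$ if, on every interior segment, the distributional
second derivative of $t\mapsto F(\theta+th)$ is at least $N(\theta+th,h)$. Such
inequalities can be added and integrated. To prove one it suffices to find, for
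each $(\theta,h)$, a $C^2$ function that touches $t\mapsto F(\theta+th)$ from
below at $0$ and has second derivative at least $N(\theta,h)$ there. This
follows from the maximum principle after subtracting a double antiderivative
of $N$.

Components of a gate that vanish identically will be discarded. The others are
positive in the interior, where the second derivative of $-H\circ\gamma$ is the
Fisher information
\[
J_\gamma(\theta,h):=\sum_i\frac{\inner{\nabla\gamma_i,h}^2}{\gamma_i(\theta)}.
\]
Suppose $F$ is bounded and $F''\ge J_\gamma$ for all gates. Extending $F$ to
the boundary by radial limits gives its lower semi-continuous closure
\citep[Theorem~7.5]{Rockafellar1970}. Since $H\circ\gamma$ is continuous, this
closure is an admissible entropy with the same oscillation. The same applies to
$2$-admissibility.

\begin{lemma}\label{lem:gates}
If $m=2$, or if $\Theta$ is centrally symmetric, then every gate satisfies
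\begin{equation}\label{eq:binary}
J_\gamma(\theta,h)\le\max_{e\in\cE}\frac{h_e^2}{1-e(\theta)^2}.
\end{equation}
\end{lemma}
\begin{proof}
For $m=2$ write $\gamma_1-\gamma_2=ae+b$ with $e\in\cE$, $a\ge0$ and
$a+|b|\le1$. Then $J_\gamma=a^2h_e^2/(1-(ae+b)^2)$, and
$1\pm(ae+b)\ge a(1\pm e)$ gives the claim.

Now let $\Theta=-\Theta$ and write
$\gamma_i(\theta)=\gamma_i(0)(1+u_i(\theta))$ with $u_i$ linear. Since
$\gamma_i(\pm\theta)\ge0$ we have $|u_i|\le1$ on $\Theta$. Moreover
\[
J_\gamma(\theta,h)=\sum_i\gamma_i(0)\frac{u_i(h)^2}{1+u_i(\theta)}
=\sum_i\gamma_i(-\theta)\,\frac{u_i(h)^2}{1-u_i(\theta)^2}.
\]
This is a convex combination of Fisher informations of two-point gates.
\end{proof}

\subsection{Matrix Potentials}\label{sec:potentials}

\begin{definition}\label{def:regular}
A \emph{profile} is an even function $\varphi$ with $\varphi(0)=0$, continuous
on $[-1,1]$ and smooth on $(-1,1)$, such that $\varphi''$ is positive and
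non-decreasing on $[0,1)$. It is \emph{regular} if there is a $C^1$ function
$\Lambda:(0,\infty)\to(0,\infty)$ for which
\begin{enumerate}
\item[(i)] $\Lambda$ is non-decreasing and convex;
\item[(ii)] the elasticity $g\Lambda'(g)/\Lambda(g)$ is non-increasing;
\item[(iii)] $\Lambda(1/\varphi'')\,\varphi'''=\varphi'\varphi''$ on $(-1,1)$.
\end{enumerate}
\end{definition}

For $0<\omega<\pi/2$ the profile
\begin{equation}\label{eq:secant}
\varphi_\omega(s):=\omega^{-2}\log\sec(\omega s),\qquad
\varphi_\omega''(s)=\sec^2(\omega s),
\end{equation}
is regular, with the constant function $\Lambda=1/(2\omega^2)$.

\begin{lemma}\label{lem:lift}
For each regular profile $\varphi$ there is a continuous function $F_\varphi$
on the interior of $\Theta$ such that
\[
0\le F_\varphi\le n\varphi(1)\qquad\text{and}\qquad
F_\varphi''\ge\max_{e\in\cE}\varphi''(e(\theta))\,h_e^2 .
\]
\end{lemma}
\begin{proof}
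\emph{Scalar identities.}
Put $V(g):=\int_0^g\Lambda$, and define $B$ on $[0,\infty)$ by
$B(V(g)):=g\Lambda(g)$ and $B(0):=0$. By (i), $V$ is convex and strictly
increasing. By (ii), $B$ is concave, because
$B'(V(g))=1+g\Lambda'(g)/\Lambda(g)$. Let $c(s):=V(1/\varphi''(s))$. This
function is positive, even, and non-increasing on $[0,1)$. Condition (iii)
gives $c'=-\varphi'/\varphi''$ and
$(c')^2/B(c)=\varphi'\varphi'''/(\varphi'')^2$. Hence
\begin{equation}\label{eq:ode}
\frac{(c')^2}{B(c)}-c''=1 .
\end{equation}

Let $\chi$ be an antiderivative of $a\mapsto V(1/a)$ on $(0,\infty)$. It is
increasing and concave, tends to $-\infty$ at $0$, and is $o(a)$ at infinity.
The maximum over $a$ of $\chi(a)-ac(s)$ is attained at $a=\varphi''(s)$, and
its derivative in $s$ is $-\varphi''c'=\varphi'$. We can therefore fix the
additive constant in $\chi$ so that
\begin{equation}\label{eq:legendre}
\max_{a>0}\ \chi(a)-ac(s)=\varphi(s).
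\end{equation}

\emph{The potential.}
For a finite non-negative measure $w$ on $\cE$ let
$A_w:=\int z_ez_e^\top dw$, and define
\begin{equation}\label{eq:potential}
\Psi(\theta,w):=\tr\chi(A_w)-\int c(e(\theta))\,dw(e),\qquad
F_\varphi(\theta):=\sup_w\Psi(\theta,w),
\end{equation}
with $\Psi=-\infty$ if $A_w$ is singular. Taking $w=\varphi''(0)w_0$ and using
$c\le c(0)$ gives $F_\varphi\ge n\varphi(0)=0$. For interior $\theta$ let
$\bar s:=\max_e|e(\theta)|<1$. By \eqref{eq:john} the integral in
\eqref{eq:potential} is at least $c(\bar s)\tr A_w$. Applying
\eqref{eq:legendre} to each eigenvalue gives
$F_\varphi(\theta)\le n\varphi(\bar s)\le n\varphi(1)$.

We also have $\Psi(\theta,w)\le n\chi(w(\cE))-c(\bar s)w(\cE)$. So the supremum
may be restricted to measures of bounded mass, locally uniformly in $\theta$.
It is attained by weak compactness, and $F_\varphi$ is locally Lipschitz.

\emph{First-order conditions.}
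Fix $\theta$ and a maximiser $w$. Write $s_e:=e(\theta)$, $A:=A_w$ and
$S:=\chi'(A)=V(A^{-1})$. Adding an atom to $w$, and rescaling $w$, show that
\begin{equation}\label{eq:kkt}
z_e^\top Sz_e\le c(s_e)\quad\text{for all }e,
\quad\text{with equality $w$-almost everywhere}.
\end{equation}
Since $|z_e|\le1$ and $V(0)=0$, Jensen's inequality in an eigenbasis of $A$
yields $V(z_e^\top A^{-1}z_e)\le z_e^\top Sz_e\le V(1/\varphi''(s_e))$. Thus
$z_e^\top A^{-1}z_e\le1/\varphi''(s_e)$, and by Cauchy--Schwarz
\begin{equation}\label{eq:dominate}
h^\top Ah\ge\varphi''(s_e)\,h_e^2\qquad\text{for all }e\in\cE.
\end{equation}

\emph{Curvature.}
Fix $h$ and put $\zeta_e:=-c'(s_e)h_e/B(c(s_e))$, which is bounded in $e$. For
small $t$ the function $\psi(t):=\Psi(\theta+th,(1+t\zeta)w)$ touches
$F_\varphi(\theta+th)$ from below at $t=0$. By \eqref{eq:dominate} it remains
to prove that $\psi''(0)\ge h^\top Ah$.

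Let $M:=\int\zeta_ez_ez_e^\top dw$, and use an orthonormal basis in which
$A^{-1}$ is diagonal with entries $g_i$. The divided difference formula for the
derivative of a matrix function \citep[Theorem~V.3.3]{Bhatia1997} gives
\begin{align*}
-\frac{d^2}{dt^2}\Big|_{t=0}\tr\chi(A+tM)
&=\sum_{i,j}g_ig_j\,\frac{V(g_i)-V(g_j)}{g_i-g_j}\,M_{ij}^2\\
&\le\sum_{i,j}g_ig_j\,\frac{\Lambda(g_i)+\Lambda(g_j)}2\,M_{ij}^2
=\tr\bigl(B(S)MA^{-1}M\bigr).
\end{align*}
Here the quotient is read as $\Lambda(g_i)$ when $g_i=g_j$, and the inequality
is the trapezoid bound for the convex function $\Lambda=V'$. The second moment
matrix of the vector $(z_e,\zeta_ez_e)$ under $w$ is positive semi-definite.
Its Schur complement gives $MA^{-1}M\preceq\int\zeta_e^2z_ez_e^\top dw$. Using
concavity of $B$, $B(0)=0$, $|z_e|\le1$ and \eqref{eq:kkt}, we obtain
\[
\tr\bigl(B(S)MA^{-1}M\bigr)\le\int\zeta_e^2\,z_e^\top B(S)z_e\,dw
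\le\int\zeta_e^2\,B(c(s_e))\,dw .
\]
Consequently
\[
\psi''(0)\ge\int\Bigl(-\zeta_e^2B(c(s_e))-2\zeta_ec'(s_e)h_e
-c''(s_e)h_e^2\Bigr)dw=\int h_e^2\,dw=h^\top Ah,
\]
where the first equality follows from the choice of $\zeta_e$ and
\eqref{eq:ode}.
\end{proof}

\subsection{Decomposing Binary Entropy}

The profile we need is
\[
\varphi_H(s):=\log2-H\Bigl(\frac{1+s}2,\frac{1-s}2\Bigr),\qquad
\varphi_H''(s)=\frac1{1-s^2},\qquad\varphi_H(1)=\log2 .
\]
A mixture of the profiles \eqref{eq:secant} reproduces the poles of
$\varphi_H''$. We choose the mixture so that what remains is a single regular
profile. The constants below have been picked only to make this easy to check.
For $0.15\le t\le1$ define the positive function
\[
\rho(t):=1-\frac13\,\mathbf 1\{t<1/3\}-\frac1{500}\Bigl(\frac1t-1\Bigr).
\]

\begin{lemma}\label{lem:decompose}
There is a regular profile $\varphi_*$ such that
\begin{equation}\label{eq:decompose}
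\varphi_H=\varphi_*+\frac{\pi^2}8\int_{0.15}^1\varphi_{\pi t/2}\,\rho(t)\,dt .
\end{equation}
\end{lemma}
\begin{proof}
Define $\varphi_*$ by \eqref{eq:decompose}. It is even, continuous on $[-1,1]$
and zero at $0$. Write $\varphi_*''(s)=P(s^2)$, where $P(u)=\sum_kP_ku^k$ for
$|u|<1$.

\emph{Coefficients.}
Let
\[
\lambda_k:=\sum_{j\ge1\text{ odd}}j^{-2k-2},\qquad
E_k:=\lambda_k(1-3^{-2k-2})-1=\sum_{j\ge5,\ \gcd(j,6)=1}j^{-2k-2}.
\]
The partial fraction expansion of the tangent gives
$\frac{\pi^2}8\sec^2(\pi s/2)=\sum_k(2k+1)\lambda_ks^{2k}$. Therefore
$P_k=1-(2k+1)\lambda_k\int_{0.15}^1t^{2k}\rho(t)\,dt$. Evaluating the integral,
we find
\[
P_0=\frac{\pi^2}8\Bigl(0.1+\frac{\log(20/3)-0.85}{500}\Bigr)
-\Bigl(\frac{\pi^2}9-1\Bigr)>0.029,
\]
and $1000P_k=1/k+d_k$ for $k\ge1$, where
\begin{equation}\label{eq:dk}
d_k=\frac{\lambda_k-1}k+\lambda_k\Bigl(98.3-\frac1k\Bigr)0.0225^k-1000E_k .
\end{equation}
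Using $\lambda_1=\pi^4/96$, $\lambda_2=\pi^6/960$ and
$\lambda_3=17\pi^8/161280$, the terms of \eqref{eq:dk} are as follows, to five
decimal places.
\begin{center}
\begin{tabular}{ccccr}
\toprule
$k$ & first term & second term & $1000E_k$ & \multicolumn{1}{c}{$d_k$}\\
\midrule
1 & 0.01468 & 2.22138 & 2.15114 & $0.08492$\\
2 & 0.00072 & 0.04958 & 0.07335 & $-0.02304$\\
3 & 0.00005 & 0.00112 & 0.00274 & $-0.00157$\\
\bottomrule
\end{tabular}
\end{center}
Each of the three terms shrinks by a factor of at least $9$ when $k$ increases
by one. So $|d_k|\le0.003\cdot9^{3-k}$ for $k\ge3$. Let
$D(u):=\sum_{k\ge1}d_ku^k$. On $[0,1]$ the terms with $k\ge3$ contribute at most
$0.011$, $0.023$ and $0.029$ in absolute value to $D'$, $D''$ and $D'''$
respectively. Hence
\[
0\le D'\le0.1,\qquad-0.07\le D''\le-0.02,\qquad|D'''|\le0.03 .
\]
With $y:=1-u\in(0,1]$ we have
\[
1000P'=\frac{1+yD'}y,\qquad1000P''=\frac{1+y^2D''}{y^2},\qquad
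1000P'''=\frac{2+y^3D'''}{y^3}.
\]
In particular $P$ and these derivatives are positive on $[0,1)$, and
$P(u)\to\infty$ as $u\to1$. So $\varphi_*$ is a profile. Furthermore,
\begin{equation}\label{eq:window}
2\le\frac{P'P'''}{(P'')^2}\le\frac{1.1\cdot2.03}{0.93^2}<2.6,\qquad
\frac{(P')^2}{P_0P''}\le\frac{1.1^2}{29\cdot0.93}<\frac1{20}.
\end{equation}
The lower bound holds because $(1-0.02y^2)^2\le1-0.015y^3$.

\emph{Regularity.}
Let $Q(u):=\int_0^1P(ut^2)\,dt$, so that $\varphi_*'(s)=sQ(s^2)$. Condition
(iii) of Definition~\ref{def:regular} holds if we set
\[
\Lambda(1/P(u)):=\frac{P(u)Q(u)}{2P'(u)}.
\]
This defines $\Lambda$ on $(0,1/P_0]$. Introduce the positive ratios
\[
a_1:=\frac{P'}P,\quad a_2:=\frac{P''}{P'},\quad a_3:=\frac{P'''}{P''},\quad
b_1:=\frac{Q'}Q,\quad b_2:=\frac{Q''}{Q'} .
\]
Since $P,Q\ge P_0$ and $Q'\le P'/3$, the bounds \eqref{eq:window} give
\[
2a_2\le a_3\le2.6a_2,\qquad a_1\le a_2/20,\qquad b_1\le a_2/60 .
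\]
As $a_2'=a_2(a_3-a_2)>0$, we also have
$Q''(u)=\int_0^1t^4a_2(ut^2)P'(ut^2)\,dt\le a_2(u)Q'(u)$. That is,
$b_2\le a_2$.

At $g=1/P(u)$ the elasticity of $\Lambda$ is
$\varepsilon=(a_2-b_1)/a_1-1>1$. Differentiating gives
$d\varepsilon/d\log g=-W/a_1^2$, where
\[
W=a_2(a_3-2a_2)+a_1(a_2-b_1)+b_1(a_2-b_2+b_1).
\]
The bounds above give $0\le W\le0.67a_2^2$. The first inequality is condition
(ii). The second yields
\begin{align*}
a_1^2\,\frac{g^2\Lambda''(g)}{\Lambda(g)}
&=a_1^2\varepsilon(\varepsilon-1)-W
=(a_2-b_1-a_1)(a_2-b_1-2a_1)-W\\
&\ge\Bigl(\frac{56}{60}\cdot\frac{53}{60}-0.67\Bigr)a_2^2>0,
\end{align*}
which gives (i). Finally, extend $\Lambda$ beyond $1/P_0$ as a power function
with the same value and elasticity at $1/P_0$. The exponent exceeds one, so (i)
and (ii) are preserved.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:main}}

Abbreviate $F_{\varphi_\omega}$ to $F_\omega$. By \eqref{eq:potential} it is
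lower semi-continuous in $\omega$, so the integrals below are well defined.

\begin{proof}[Proof of parts (a) and (b)]
Set
\[
F:=F_{\varphi_*}+\frac{\pi^2}8\int_{0.15}^1F_{\pi t/2}\,\rho(t)\,dt .
\]
By Lemmas~\ref{lem:lift} and~\ref{lem:decompose},
$0\le F\le n\varphi_H(1)=n\log2$ and $F''\ge\max_eh_e^2/(1-e(\theta)^2)$.
Lemma~\ref{lem:gates} shows that the closure of $F$ is $2$-admissible, and that
it is admissible when $\Theta$ is symmetric.

Now let $\Phi$ be $2$-admissible on $[0,1]^n$, and take a point with
$\theta_j=1/2$. Since $\Phi+H(\theta_j,1-\theta_j)$ is convex, changing
$\theta_j$ to one of $0$ and $1$ increases $\Phi$ by at least $\log2$. Starting
at the centre and doing this for each $j$ gives $\osc\Phi\ge n\log2$.
\end{proof}

\begin{proof}[Proof of part (c)]
Fix a gate $\gamma$, an interior point $\theta$ and a direction $h$. Put
$\mu_i:=\gamma_i(\theta)$ and $\sigma_i:=\inner{\nabla\gamma_i,h}/\mu_i$. For
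$\delta>0$ define
\[
f_\pm(\delta):=\max_{I\subseteq\{1,\dots,m\}}
\frac{\pm\sum_{i\in I}\mu_i\sigma_i}{\delta+\sum_{i\in I}\mu_i}\ \ge0 .
\]
For $y>0$, the inequality $f_+(\delta)>y$ is equivalent to
$\delta<y^{-1}\sum_i\mu_i(\sigma_i-y)_+$. Hence
\[
\int_0^\infty f_+^2\,d\delta=2\int_0^\infty\sum_i\mu_i(\sigma_i-y)_+\,dy
=\sum_i\mu_i(\sigma_i)_+^2 .
\]
The same calculation for $f_-$ shows that
$J_\gamma=\int_0^\infty(f_+^2+f_-^2)\,d\delta$. Each sum
$\sum_{i\in I}\gamma_i$ can be written as $a(1-e)+b$ with $e\in\cE$,
$0\le a\le1/2$ and $b\ge0$. So
$f_\pm(\delta)\le\max_e|h_e|/(1+2\delta-e(\theta))$, and therefore
\[
J_\gamma\le\int_1^\infty\max_e\frac{h_e^2}{(r-e(\theta))^2}\,dr .
\]
Substitute $r=1+\omega^{-1}\cot\omega$ with $0<\omega<\pi/2$. The tangent to
the concave function $\cos(\omega s)$ at $s=1$ gives
$\cos(\omega s)\le(r-s)\,\omega\sin\omega$ on $[-1,1]$. Since
$\omega^2\sin^2\omega\,|dr/d\omega|=\omega+\sin\omega\cos\omega$, we get
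\[
J_\gamma\le\int_0^{\pi/2}(\omega+\sin\omega\cos\omega)
\max_e\bigl[\sec^2(\omega e(\theta))\,h_e^2\bigr]\,d\omega .
\]
By Lemma~\ref{lem:lift}, the closure of
$\int_0^{\pi/2}(\omega+\sin\omega\cos\omega)F_\omega\,d\omega$ is admissible.
Using $\omega\ge\sin\omega$, its oscillation is at most $n$ times
\[
\int_0^{\pi/2}\Bigl(\frac1\omega+\cot\omega\Bigr)\log\sec\omega\,d\omega
=\sum_{k\ge1}\frac{\lambda_{k-1}}{2k^2}+\frac{\pi^2}{24}
\le\frac{\lambda_0+\lambda_1(\frac{\pi^2}6-1)}2+\frac{\pi^2}{24}<1.36 .
\]
The equality uses $\log\sec(\pi t/2)=\sum_{k\ge1}\lambda_{k-1}t^{2k}/k$ for the
first term and the substitution $y=\sin\omega$ for the second.
\end{proof}

Particular bodies can be much cheaper than the cube. On the Euclidean unit
ball, the Hessian of $\varphi_H(|\theta|)$ has radial eigenvalue
$1/(1-|\theta|^2)$, and its other eigenvalues are at least one. Its inverse is
thus at most $I-\theta\theta^\top$, so by Cauchy--Schwarz it dominates the
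right-hand side of \eqref{eq:binary}. Restricting to a diameter gives a
matching lower bound. Hence $\kappa=\log2$ for the ball in every dimension.

\section{The Generalised Aggregating Algorithm}

We use the update of \citet{RFW2014} in its cumulative form, which does not
require $\Phi$ to be differentiable. The state is one point of $\Theta$, and
the current gate turns it into a mixture over the menu.

\begin{definition}
The \emph{generalised aggregating algorithm} (GAA) with entropy $\Phi$
maintains
\[
\theta^t\in\argmin_{\theta\in\Theta}\
\Phi(\theta)+\eta\sum_{\tau\le t}\alpha^\tau(\theta).
\]
In round $t$ it plays a prediction satisfying \eqref{eq:mix} for the current
menu and the mixture $\mu=\gamma^t(\theta^{t-1})$.
\end{definition}

\begin{lemma}\label{lem:telescope}
Let $\Phi$ be an entropy with $\Phi+H\circ\gamma^t$ convex for every $t$. Given
real vectors $f^t$, let $\theta^t$ minimise
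$G_t:=\Phi+\sum_{\tau\le t}\inner{f^\tau,\gamma^\tau}$. Then for all $T$ and
$\theta$,
\[
\sum_{t=1}^T-\log\sum_i\gamma_i^t(\theta^{t-1})\exp(-f_i^t)
\le\sum_{t=1}^T\inner{f^t,\gamma^t(\theta)}+\Phi(\theta)-\min\Phi .
\]
\end{lemma}
\begin{proof}
Write $G=G_{t-1}$, $\gamma=\gamma^t$ and $\theta_s=(1-s)\theta^{t-1}+s\theta^t$
for $0<s<1$. Minimality of $\theta^{t-1}$ and convexity of $G+H\circ\gamma$ give
\begin{align*}
s\bigl(G(\theta^t)-G(\theta^{t-1})\bigr)
&\ge(1-s)G(\theta^{t-1})+sG(\theta^t)-G(\theta_s)\\
&\ge H(\gamma(\theta_s))-(1-s)H(\gamma(\theta^{t-1}))-sH(\gamma(\theta^t))\\
&\ge s\KL\bigl(\gamma(\theta^t)\,\|\,\gamma(\theta_s)\bigr).
\end{align*}
Divide by $s$, let $s\to0$, and use lower semi-continuity of $\KL$. Together
with the Gibbs variational inequality this gives
\begin{align*}
\min G_t-\min G_{t-1}
&\ge\inner{f^t,\gamma(\theta^t)}
+\KL\bigl(\gamma(\theta^t)\,\|\,\gamma(\theta^{t-1})\bigr)\\
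&\ge-\log\sum_i\gamma_i(\theta^{t-1})\exp(-f_i^t).
\end{align*}
Summing over $t$ proves the lemma.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:value}}

For the converse we need a place where the Bayes risk
$\bayes(q):=\inf_p\inner{q,\ell(p)}$ is as curved as $\eta$ permits. The next
lemma is a version without derivatives of the curvature criterion of
\citet{ERW2012}.

\begin{lemma}\label{lem:curved}
Let $\eta'>\eta$. There are $q$ and $\nu\ne0$ such that $q\pm\nu$ are
distributions on $X$ and, for every centred random variable $s\in[-1,1]$,
\[
\eta'\bigl(\bayes(q)-\E\,\bayes(q+s\nu)\bigr)\ge H(q)-\E\,H(q+s\nu).
\]
\end{lemma}
\begin{proof}
Suppose that $H-\eta'\bayes$ is concave. Take a menu and a mixture $\mu$, and
let $y_x$ be the right-hand side of \eqref{eq:mix} with $\eta'$ in place of
$\eta$. For any distribution $q$, draw $x\sim q$ and then draw $i$ with
probability $\mu_i\exp(\eta'(y_x-\ell_x(p_i)))$. Let $q_i$ be the conditional
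law of $x$ given $i$. Then
\begin{align*}
\eta'\inner{q,y}
&=\eta'\,\E\,\ell_x(p_i)+\E\log\frac{\Pr(i\mid x)}{\mu_i}\\
&\ge\eta'\,\E\,\bayes(q_i)+H(q)-\E\,H(q_i)\ \ge\ \eta'\,\bayes(q).
\end{align*}
The superprediction set is closed, and it is convex because $\ell$ is mixable.
By separation it contains $y$. So $\ell$ is $\eta'$-mixable, a contradiction.

Hence on some segment the continuous function $H-\eta'\bayes$, minus its
chord, has a negative minimum. Let $q$ be a minimiser and let $\nu$ be a short
vector along the segment.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
The argument is the same for all gates and for two-point gates.

Uniformly bounded convex functions have a subsequence that converges locally
uniformly in the interior of $\Theta$. So the infimum defining $\kappa$ is
attained by some $\Phi$. Apply Lemma~\ref{lem:telescope} with
$f_i^t=\eta\ell_{x^t}(p_i^t)$. By \eqref{eq:mix}, the GAA with this entropy has
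regret at most $\kappa/\eta$.

For the converse, call an affine function $r$ on $\Theta$ \emph{achievable} if
some strategy keeps its regret against each $\theta$ at most $r(\theta)$, for
all plays and all $T\ge0$. Let $U$ be the pointwise infimum of the achievable
functions. It is concave and $0\le U\le\regret(\Theta)$.

Fix $\eta'>\eta$ and a gate $\gamma$, and take $q,\nu$ from
Lemma~\ref{lem:curved}. For interior $\theta$, a small vector $v$ and $x$ in the
support of $q$, let $\theta_x:=\theta+(\nu_x/q_x)v$. Draw $x\sim q$ and then
$i\sim\gamma(\theta_x)$. We have $\E\,\theta_x=\theta$, so $i$ has law
$\gamma(\theta)$. The law of $x$ given $i$ is $q+s_i\nu$, where
$s_i=\inner{\nabla\gamma_i,v}/\gamma_i(\theta)$ is centred and lies in $[-1,1]$
if $v$ is small enough. Choose $p_i$ with expected loss at most
$\bayes(q+s_i\nu)+\epsilon$ under $q+s_i\nu$.

Present this menu and gate to a strategy achieving $r$, and let $p$ be its
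reply. Once $x$ is observed, the rest of the strategy achieves the affine
function $r+\sum_i\gamma_i\ell_x(p_i)-\ell_x(p)$. Evaluate this at $\theta_x$
and average over $x$:
\begin{align*}
\E\,U(\theta_x)
&\le r(\theta)+\E\,\bayes(q+s_i\nu)+\epsilon-\bayes(q)\\
&\le r(\theta)+\epsilon-\bigl(H(q)-\E\,H(q+s_i\nu)\bigr)/\eta'.
\end{align*}
The last bracket is the mutual information of $x$ and $i$, so it equals
$H(\gamma(\theta))-\E\,H(\gamma(\theta_x))$. Taking the infimum over $r$ and
$\epsilon$, we find that $Z:=\eta'U-H\circ\gamma$ satisfies
\begin{equation}\label{eq:mean}
Z(\theta)\ge\E\,Z\bigl(\theta+(\nu_x/q_x)v\bigr)
\end{equation}
for every interior $\theta$ and all sufficiently small $v$.

The function $Z$ is continuous in the interior. If it were not concave there,
then on some segment $Z$ minus its chord would have a negative minimum. The
last minimiser along that segment would violate \eqref{eq:mean}, since
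$\nu_x/q_x$ is centred and takes both signs. So $Z$ is concave for every gate,
and the closure of $-\eta'U$ is admissible. Therefore
$\kappa(\Theta)\le\eta'\regret(\Theta)$. Letting $\eta'\downarrow\eta$ completes
the proof.
\end{proof}

Theorem~\ref{thm:main} also has consequences that do not involve a mixable
loss. Let $b^t:\Theta\to[0,1]$ be affine losses and let $\beta>0$. Applying
Lemma~\ref{lem:telescope} with $\gamma^t=(1-b^t,b^t)$ and $f^t=(0,\beta)$ gives
\[
\sum_{t=1}^Tb^t(\theta^{t-1})\le
\frac{\beta\min_\theta\sum_{t=1}^Tb^t(\theta)+n\log2}{1-\exp(-\beta)} .
\]
This is the Hedge bound of \citet{FS1997} for $2^n$ experts, now valid on every
convex body in $\R^n$.

Next, let $(\theta_t)$ be a martingale in $\Theta$, and let each gate $\gamma^t$
be chosen before step $t$. Jensen's inequality for $\Phi+H\circ\gamma^t$ gives
\[
\sum_t\E\KL\bigl(\gamma^t(\theta_t)\,\|\,\gamma^t(\theta_{t-1})\bigr)
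\le\kappa(\Theta).
\]
For two-point gates the bound is $\kappa_2(\Theta)$. Adaptively chosen binary
measurements of an $n$-dimensional martingale therefore carry at most $n$ bits
in total about its increments.

\subsection{Comparison With Bayesian Updating}

Fix a prior $\Pi$ on $\Theta$ and a rate $\beta>0$. The \emph{posterior} after
$t$ rounds is proportional to
$\exp(-\beta\sum_{\tau\le t}\alpha^\tau)\,d\Pi$. Say that a strategy
\emph{follows the posterior} if, in each round and for every possible
observation, its loss is at most the current posterior mean of the experts'
losses. By Jensen's inequality, the aggregating algorithm does so whichever
substitution function it uses.

\begin{proposition}\label{prop:bayes}
Consider binary square loss with two-point menus, and any strategy that follows
the posterior. If $\Theta$ is a polytope with $N$ vertices, its worst-case
regret is at least $(\log N)/(3\beta)$. If $\Theta$ is not a polytope, its
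regret is unbounded.
\end{proposition}
\begin{proof}
Let $\theta^*$ be an exposed point, and let $b:\Theta\to[0,1]$ be affine and
vanish only at $\theta^*$. In every round expert $\theta$ predicts $1$ with
probability $b(\theta)$ and $1/2$ otherwise, and the observation is $0$. Thus
$\alpha^t=1/4+3b/4$.

Let $\bar b_t$ be the posterior mean of $b$ before round $t$. The condition for
the observation $1$ says that $(1-p^t)^2\le(1-\bar b_t)/4$. Since
$p^2+(1-p)^2\ge1/2$, the player's loss is at least $(1+\bar b_t)/4$. Its regret
against $\theta^*$ is therefore at least $\sum_t\bar b_t/4$.

Put $Z_t:=\int\exp(-3\beta tb/4)\,d\Pi$. Jensen's inequality gives
$Z_t/Z_{t-1}\ge\exp(-3\beta\bar b_t/4)$, so the regret is at least
$\log(1/Z_T)/(3\beta)$. As $T\to\infty$ we have $Z_T\to\Pi\{\theta^*\}$. A
polytope has a vertex of mass at most $1/N$. Any other body has infinitely many
exposed points \citep[Theorem~18.6]{Rockafellar1970}, and hence exposed points
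of arbitrarily small mass.
\end{proof}

On a disc, then, no prior and no fixed rate give the aggregating algorithm
constant regret, while the GAA pays only what it would pay for two experts.

\section{Future Work}

\subsection*{Bodies without symmetry}

We conjecture that $\kappa(\Theta)\le n\log2$ for every body. The loss in
Theorem~\ref{thm:main}(c) arises mainly from bounding $f_+$ and $f_-$
separately. A potential that treats them together might remove it. The most
asymmetric body, the simplex, needs only $\log(n+1)$.

\subsection*{The value for a given body}

We expect that parallelotopes are the only bodies with $\kappa_2=n\log2$. More
generally, it would be useful to have a geometric estimate of $\kappa(\Theta)$
that is accurate within a constant factor for each body, from the ball to the
cube.

\subsection*{Computation}

Evaluating \eqref{eq:potential} is a concave maximisation over measures on the
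directions of $\Theta$. We have made no claim about its complexity. It is open
whether regret close to $(n\log2)/\eta$ can be reached in polynomial time when
$\Theta$ is given by an oracle.

\end{document}
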